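# Time-uniform Generalization of AdamW and Other Markov Algorithms through Coupling from the Past

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-uniform PAC-Bayesian bounds for noisy gradient methods usually rest on a logarithmic Sobolev inequality for a data-free version of the algorithm. No such inequality is known for the adaptive optimizers used in practice. We replace it by perfect simulation. Our main tool is an entropy inequality: if the output of an algorithm can be sampled exactly by reading its inputs backwards in time, then each input is charged only when it is read, even though later inputs depend on earlier ones and on the data. We deduce that the last iterate of noisy AdamW satisfies a discounted bound of the form previously known for Langevin dynamics. The bound is independent of the dimension and of the training time, needs no convexity or smoothness, and is optimal up to a logarithmic factor in the hyperparameters. Similar bounds hold for Lion and Muon once the final weights are rounded. Rounding cannot be omitted in general: in exact arithmetic, sign descent with weight decay has no time-uniform guarantee.

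**Keywords:** Generalization Bounds, Markov Algorithms, AdamW, Coupling from the Past.

## 1. Introduction

A learning problem consists of a data distribution $\mu_z$ and a loss $\ell(w,z)$, where $w\in\mathbb R^d$. Given $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$, the generalization error of $w$ is
$$G_S(w):=\mathbb E_{z\sim\mu_z}[\ell(w,z)]-\frac1n\sum_{i=1}^n\ell(w,z_i).$$
We study optimizers that receive, at step $j$, a stochastic gradient $g_j$ perturbed by noise $\sigma\xi_j$. Let $\rho_k^S$ be the law of the $k$-th iterate given $S$. PAC-Bayesian theory bounds its generalization error by roughly $\sqrt{\mathrm{KL}(\rho_k^S\|\pi_k)/n}$, for any data-independent $\pi_k$. The question is whether this divergence stays bounded as $k$ and $d$ grow.

**Bounds that grow with time.** The chain rule bounds the divergence by a multiple of $\sigma^{-2}\sum_{j\le k}\mathbb E\|g_j\|^2$. This argument has many refinements (Pensia et al., 2018; Negrea et al., 2019; Li et al., 2020). It extends to any optimizer viewed as a post-processing of the noisy gradients, as in Lampert et al. (2026). It cannot exploit the fact that the optimizer forgets.

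**Time-uniform bounds.** For stochastic gradient Langevin dynamics (SGLD) with weight decay, Mou et al. (2018) showed that old gradients are discounted:
$$\mathrm{KL}(\rho_k^S\|\pi_k)\le\frac{C}{\sigma^2}\sum_{j=1}^k2^{-(k-j)/T}\,\mathbb E\big[\|g_j\|^2\,\big|\,S\big],\tag{1}$$
where $T$ is the time scale of the weight decay. Other time-uniform results use dissipativity (Farghly and Rebeschini, 2021; Futami and Fujisawa, 2023) or a Gibbs-type stationary law (Harel et al., 2025). Related discounting arguments need noise added directly to the weights (Feldman et al., 2018; Wang et al., 2023; Lee et al., 2026).

Dupuis et al. (2025) sought to free (1) from particular noises and update rules. They derived an entropy flow for Poissonized Markov algorithms, and obtained discounting from a modified logarithmic Sobolev inequality (LSI) for the prior dynamics. They proved this inequality for kernels generated by diffusions, and left the extension to Adam as an open direction.

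**The obstacles for adaptive optimizers.** AdamW (Kingma and Ba, 2015; Loshchilov and Hutter, 2019) has three state variables per coordinate and one source of noise. Its kernel is singular and its invariant law is not explicit. It does contract, which can be exploited if the test loss is Lipschitz or the output is perturbed (see Neu et al., 2021; Sefidgaran et al., 2022). However, contraction does not bound the divergence of the actual iterate, because old gradients can survive in its low-order digits (Proposition 9). Finally, the coordinates cannot simply be treated one by one, since the gradient couples them.

**Reading the run backwards.** We ask how far back one must look to sample a single weight exactly. This is the question behind coupling from the past (Propp and Wilson, 1996). We show that the answer plays the role of the inverse LSI constant.

**Contributions.**

1. We prove an entropy inequality for backward simulators under arbitrary feedback (Theorem 3). It holds in discrete time and needs no invariant law.
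2. We prove (1) for the last iterate of AdamW, with Gaussian or symmetric stable noise (Theorem 6). To our knowledge, this is the first PAC-Bayesian bound for an adaptive optimizer that is uniform in both $k$ and $d$.
3. We prove (1) for optimizers with fading memory and a rounded output, including Lion and Muon (Theorem 7 and Corollary 8).
4. We give a lower bound for AdamW that matches up to a logarithmic factor, and show that (1) fails for unrounded sign descent (Proposition 9).

## 2. Technical Background

**Divergences.** All spaces are standard Borel, and maps may be universally measurable. We write $z_*\nu$ for the image of a law $\nu$ under a map $z$. For $\alpha>1$, the Rényi divergence is
$$D_\alpha(Q\|\nu):=\frac1{\alpha-1}\log\int\Big(\frac{\mathrm dQ}{\mathrm d\nu}\Big)^\alpha\mathrm d\nu.$$
It is additive over products. Uniform bounds on it add up under adaptive composition (Mironov, 2017). The Donsker–Varadhan formula, applied to $(\alpha-1)\log(\mathrm dQ/\mathrm d\nu)$, gives the standard weak triangle inequality
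$$\mathrm{KL}(\mu\|\nu)\le\frac{\alpha}{\alpha-1}\,\mathrm{KL}(\mu\|Q)+D_\alpha(Q\|\nu).\tag{2}$$

**PAC-Bayesian bounds.** We use the following bound of Dupuis and Simsekli (2024), as stated in Dupuis et al. (2025, Theorem 2).

**Theorem 1** *Suppose that $\ell(w,z)$ is $s^2$-subgaussian under $\mu_z$ for every $w$. Let $\pi$ be data-independent, with $\rho_S\ll\pi$ for all $S$. Then, with probability at least $1-\zeta$ over $S$,*
$$\mathbb E_{\rho_S}[G_S]\le2s\sqrt{\frac{\mathrm{KL}(\rho_S\|\pi)+\log(3/\zeta)}{n}}.$$

## 3. An Entropy Inequality for Backward Simulators

### 3.1. Algorithms and their simulators

Fix $k$ and $S$. We also condition on the initialization, which is independent of the data. By convexity, our bounds persist after averaging over it. The algorithm processes *inputs* $Y_j=(Y_j^1,\dots,Y_j^d)$, for $1\le j\le k$, adapted to a filtration $(\mathcal F_j)$. The *age* of $Y_j$ is $k-j$.

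- **Posterior dynamics.** Given $\mathcal F_{j-1}$, the coordinates $Y_j^i$ are independent, with laws $Q_j^i$. These laws may depend on $S$ and on the past in any way.
- **Prior dynamics.** All the $Y_j^i$ are independent, with data-free laws $\nu_j^i$.
- **Output.** Given $\mathcal F_k$, the output has law $K(Y_1,\dots,Y_k;\cdot)$, for a data-free kernel $K$.

We denote by $\rho_k^S$ and $\pi_k$ the laws of the output under the two dynamics.

**Definition 2 (Backward simulator)** *Fix maps $z_j^i$, and call $Z_j^i:=z_j^i(Y_j^i)$ the summaries. A backward simulator receives all the summaries and an independent random seed $U$. For $j=k,k-1,\dots,1$, it chooses a set $A_j\subseteq\{1,\dots,d\}$ based on what it has seen, and reads $(Y_j^i)_{i\in A_j}$. It then returns a function of what it has seen. We require the returned value to have law $K(y;\cdot)$ for every fixed input sequence $y$.*

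The simulator is only a device for the analysis. The algorithm is not modified.

### 3.2. The entropy inequality

Set $\alpha_j:=(k-j+2)^2$. The cost of a summary and the cost of a reading are
$$\kappa_j^i:=\mathrm{KL}\big((z_j^i)_*Q_j^i\,\|\,(z_j^i)_*\nu_j^i\big),\qquad\lambda_j^i:=D_{\alpha_j}\big(Q_j^i(\cdot\,|Z_j^i)\,\|\,\nu_j^i(\cdot\,|Z_j^i)\big).$$

**Theorem 3 (Entropy of a backward simulator)** *Every backward simulator satisfies*
$$\mathrm{KL}(\rho_k^S\|\pi_k)\le2\sum_{j=1}^k\sum_{i=1}^d\mathbb E\Big[\kappa_j^i+\mathbb 1\{i\in A_j\}\,\lambda_j^i\Big],\tag{3}$$
*where the expectation is under the posterior dynamics.*

**Proof** (Sketch, see Appendix A) Because of feedback, later observations carry some information $I_j$ about $Y_j$. By (2), reading $Y_j$ costs at most $\frac{\alpha_j}{\alpha_j-1}I_j$ plus the Rényi terms. Removing $Y_j$ from the conditioning returns $I_j$. The remainders $I_j/(\alpha_j-1)$ compound to a factor of at most 2. ■

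For independent inputs, bounding a divergence by the probabilities of reading is a classical Wald-type argument. In percolation these probabilities are called revealments (Schramm and Steif, 2010), and the argument is used by Dewan and Muirhead (2023). The new point in Theorem 3 is that the inputs are generated adaptively in one direction of time and read adaptively in the other.

Taking $d=1$ covers general Markov kernels. Write a prior kernel as $P(x,\cdot)=F(x,\cdot)_*\nu$. Any kernel with $P_S(x,\cdot)\ll P(x,\cdot)$ is then realized as $X_j=F(X_{j-1},Y_j)$, where $Y_j$ has density $\frac{\mathrm dP_S(x,\cdot)}{\mathrm dP(x,\cdot)}\circ F(x,\cdot)$ with respect to $\nu$, at $x=X_{j-1}$.

**Corollary 4** *Suppose that $D_\alpha(P_S(x,\cdot)\|P(x,\cdot))\le\alpha c$ for all $x$ and all $\alpha>1$. Suppose also that the composition of any $T$ consecutive maps $F(\cdot,Y_j)$ is constant with probability at least $1/2$, given the past. Then $\mathrm{KL}(\mu_0P_S^k\|\mu_0P^k)\le44\,cT$ for every $k$ and every initial law $\mu_0$.*

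Coalescence must hold under the posterior dynamics. To see why, let $P$ act on binary words: it erases the word with probability $1/2$ and otherwise appends a fair bit. Let $P_S$ always append a prescribed bit. The local divergences equal $\log4$, yet from the empty word the divergence after $k$ steps is $k\log4$.

## 4. From Simulators to Time-uniform Bounds

We now take $Y_j=u_j+\xi_j$, where $u_j:=g_j/\sigma$ is $\mathcal F_{j-1}$-measurable. This allows any training loss and any way of selecting minibatches.

**Assumption 1 (Noise)** *The $\xi_j^i$ are i.i.d. and independent of the past. Their law is either standard Gaussian, or has a positive density with Lipschitz logarithm and a finite moment of some positive order.*

The second case includes Laplace, Student and symmetric stable noise. From now on, $C$ and $c$ denote positive constants that depend only on the noise law, unless stated otherwise.

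An unbounded input can affect the output however old it is. We therefore let the summaries report unusually large inputs.

**Proposition 5** *Under Assumption 1, for all $c_1,c_2,C_1>0$ there is a constant $C$, depending also on these, with the following property. Let $\tau\ge1$, $R\ge\max(4,\tau)$ and $T=\lceil C\tau\log R\rceil$, and suppose that $\|u_j\|_\infty\le R$ for all $j$. Summarize an input $y$ of age $t$ by*
$$y\quad\text{if }t<T,\qquad\qquad y\,\mathbb 1\{|y|>h_t\}\quad\text{if }t\ge T,\qquad h_t:=e^{c_1t/\tau}.\tag{4}$$
*Suppose that a backward simulator satisfies*
$$\mathbb P(i\in A_j\,|\,\mathcal F_{j-1})\le R^{C_1}e^{-c_2t/\tau}\qquad\text{for all }i\text{ and all }t=k-j\ge T.\tag{5}$$
*Then (1) holds. This remains true if $\xi_k$ is rescaled by a fixed factor, on which $C$ then depends.*

Condition (5) concerns one coordinate at a time. In high dimension, some coordinates will be read back to the start of training. This does no harm, because (3) charges each coordinate only for its own share of $\|g_j\|^2$.

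## 5. Bounds for Concrete Optimizers

### 5.1. AdamW

Starting from $m_0=v_0=0$, AdamW applies the following recursion to each coordinate of $y_j=g_j+\sigma\xi_j$:
$$\begin{aligned}m_j&=\beta_1m_{j-1}+(1-\beta_1)y_j,\qquad v_j=\beta_2v_{j-1}+(1-\beta_2)y_j^2,\\ w_j&=(1-\gamma_j)w_{j-1}-\eta_j\frac{m_j}{\sqrt{v_j}+\varepsilon_j}.\end{aligned}\tag{6}$$
The hyperparameters are deterministic, and we describe them by two numbers.

- The *memory* $\tau\ge1$ satisfies $0\le\beta_1\le\beta_2\le1-1/\tau$ and $1/\tau\le\gamma_j\le1$.
- The *range* $R\ge4$ bounds $\tau$, $\|g_j\|_\infty/\sigma$, $\varepsilon_j/\sigma$, $\sigma/\varepsilon_j$ and $\eta_i/\eta_j$, for all $i,j\le k$.

The usual bias corrections can be absorbed in $\eta_j$ and $\varepsilon_j$. This multiplies $R$ by a power of $\tau$.

**Theorem 6 (Generalization of AdamW)** *Let the noise be Gaussian or symmetric stable, and let $\pi_k$ be the law of $w_k$ when every $g_j$ is replaced by zero. Then (1) holds for all $k$ and $d$, with $T=\lceil C\tau\log R\rceil$.*

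*In particular, suppose that $\|g_j\|\le L$ and that $\ell$ is $s^2$-subgaussian. Then for each $k$, with probability at least $1-\zeta$ over $S$,*
$$\mathbb E[G_S(w_k)\,|\,S]\le\frac{2s}{\sqrt n}\left\{\frac{CL^2}{\sigma^2}\,\tau\log R+\log\frac3\zeta\right\}^{1/2}.\tag{7}$$

**Proof** (Sketch, see Appendix C.1) We split the last noise into two independent parts. No gradient ever sees the second part, so it can be placed in the kernel $K$. This gives each weight a density. Changing old inputs barely moves that density, relative to its own width. The possible densities therefore have a common lower bound of mass close to one, and sampling from it does not require the old inputs. ■

The theorem concerns the actual iterate, in exact arithmetic. The test loss need only be measurable and subgaussian, so the 0–1 loss is allowed. As for SGLD, the dimension enters only through the gradient norms.

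### 5.2. Optimizers with a rounded output

Now split the parameters into groups, such as single coordinates or weight matrices. Suppose that the final weights of each group are a function $F$ of that group's inputs. The output is their stochastic rounding $\Delta\lfloor F/\Delta+V\rfloor$, where $V$ has independent uniform entries in $[0,1]$.

**Theorem 7 (Fading memory suffices)** *Let Assumption 1 hold. Let $\tau\ge1$, and let $R\ge\max(4,\tau)$ bound the group sizes and all $\|u_j\|_\infty$. Suppose that for each group and each $1\le t<k$, the following event has probability at least $1-Re^{-t/\tau}$ given $\mathcal F_{k-t}$:*

> *changing every input of age $t'\ge t$ by at most $2e^{t'/\tau}$ per entry changes each entry of $F$ by at most $R\Delta e^{-t/\tau}$.*

*Then the rounded output satisfies (1) with $T=\lceil C\tau\log R\rceil$.*

The hypothesis is probabilistic, so it allows discontinuous updates. With $m_j$ as in (6), but with its parameter $\beta_1$ replaced by $\beta_2$, consider
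$$w_j=(1-\gamma)w_{j-1}-\eta\,\mathrm{sign}\big(\beta_1m_{j-1}+(1-\beta_1)y_j\big),\tag{8}$$
$$w_j=(1-\gamma)w_{j-1}-\eta\,\Phi(m_j).\tag{9}$$
Rule (8) is Lion (Chen et al., 2023), and it is sign descent when $\beta_1=0$. In (9), the map $\Phi$ acts on groups of size at most $D$ and is $\Lambda$-Lipschitz for the supremum norm. This includes Muon (Jordan et al., 2024) with a regularized normalization and a fixed number of Newton–Schulz steps.

**Corollary 8** *Let Assumption 1 hold, let $\|g_j\|_\infty\le L$, and set $\tau_0:=\max\{1/\gamma,\,1/(1-\beta_1),\,1/(1-\beta_2)\}$. The rounded outputs of (8) and (9) satisfy (1) with, respectively,*
$$T\le C\tau_0\log\Big(4+\tau_0+\frac L\sigma+\frac\eta\Delta\Big),\qquad T\le C\tau_0\log\Big(4+\tau_0+\frac L\sigma+D+\frac{\eta\Lambda\sigma}\Delta\Big).$$

### 5.3. Lower bounds

In the next statement the noise is Gaussian, the hyperparameters are constant, $w_0=0$ and $n$ is odd. A *problem* consists of a data law, a test loss with values in $[-1,1]$, and gradients of norm at most $L$. The gradients we construct are clipped full-batch gradients of a linear training loss.

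**Proposition 9** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Consider AdamW with $\beta_1\le\beta_2$, $\frac12\le\beta_2<1$ and $L\ge\sigma\sqrt\gamma$. For every large enough $k$, there is a problem with*
$$\mathbb E[G_S(w_k)]\ge c\min\Big\{1,\frac{L}{\sigma\sqrt{\gamma n}}\Big\}.$$

*(b) Consider unrounded sign descent with rational $\gamma\in(0,1)$ and any $L,\sigma>0$. For every large enough $k$, there is a problem with $\mathbb E[G_S(w_k)]\ge c$.*

When weight decay is the slowest time scale, we have $\tau=1/\gamma$. Part (a) then matches the main term of (7) up to a factor $\sqrt{\log R}$. Sign descent is (6) with $\beta_1=\beta_2=\varepsilon=0$, so part (b) shows that Theorem 6 cannot be extended to this limit.

## 6. Conclusion and Future Work

The time needed to simulate one weight from the past controls the information held by all the weights. This principle gives time-uniform, dimension-free bounds for optimizers whose prior dynamics satisfy no known functional inequality.

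**Future directions.** We do not know whether the factor $\log\tau$ contained in $\log R$ is necessary for AdamW. Our bounds also rely on injected noise, and say nothing about AdamW driven by minibatch noise alone.

## Appendix A. Omitted proofs of Section 3

**Proof of Theorem 3.** The seed is independent of the run, so by convexity we may fix it. We may also assume that the right-hand side of (3) is finite.

Let $O_j:=(Z_j,A_j,Y_j^{A_j})$ be the observation at time $j$, and let $O_{>j}:=(O_{j+1},\dots,O_k)$. By Definition 2,

- $O_{>j}$ is a function of $(Z_{\le j},Y_{>j})$, and
- $A_j$ is a function of $(Z_{\le j},O_{>j})$.

Under the prior dynamics, the law of $O_{>j}$ given $Y_{\le j}$ therefore depends only on $Z_{\le j}$. Call it $\Pi_j$. Under the same dynamics, the law of $Y_j$ given $(Z_{\le j},O_{>j})$ is $\nu_j(\cdot|Z_j)$. Hence $\Pi_{j-1}$ is obtained in three stages: draw $Z_j$ from its prior law, draw $O_{>j}$ from $\Pi_j$, and draw $Y_j^{A_j}$ from $\nu_j^{A_j}(\cdot|Z_j)$.

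Under the posterior dynamics, define
$$H_j:=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O_{>j}\,|\,\mathcal F_j)\,\|\,\Pi_j\big),$$
so that $H_k=0$. Suppose that $H_j<\infty$. Let $\mathcal G:=\mathcal F_{j-1}\vee\sigma(Z_j)\subseteq\mathcal F_j$, and let $I_j:=I(O_{>j};\mathcal F_j\,|\,\mathcal G)$ be the conditional mutual information. Since $\Pi_j$ is $\mathcal G$-measurable,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O_{>j}\,|\,\mathcal G)\,\|\,\Pi_j\big)=H_j-I_j.$$
In particular, $I_j\le H_j$. The chain rule along the three stages gives
$$H_{j-1}=\sum_i\mathbb E\kappa_j^i+(H_j-I_j)+\mathbb E\,\mathrm{KL}\big(\mu_j\,\|\,\nu_j^{A_j}(\cdot|Z_j)\big),\tag{10}$$
where $\mu_j:=\mathrm{Law}(Y_j^{A_j}\,|\,\mathcal G,O_{>j})$.

We apply (2) to the last term, with $Q=Q_j^{A_j}(\cdot|Z_j)$ and $\alpha=\alpha_j$. The Rényi term equals $\sum_{i\in A_j}\lambda_j^i$. For the other term, note that $A_j$ is fixed by the conditioning and that $Q_j(\cdot|Z_j)=\mathrm{Law}(Y_j|\mathcal G)$. Data processing then gives
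$$\mathbb E\,\mathrm{KL}\big(\mu_j\,\|\,Q_j^{A_j}(\cdot|Z_j)\big)\le I(Y_j;O_{>j}\,|\,\mathcal G)\le I_j.$$
Substituting in (10) and using $I_j\le H_j$, we obtain
$$H_{j-1}\le\frac{\alpha_j}{\alpha_j-1}H_j+\sum_i\mathbb E\big[\kappa_j^i+\mathbb 1\{i\in A_j\}\lambda_j^i\big].$$
Since $\pr\!od_{m\ge2}\frac{m^2}{m^2-1}=2$, backward induction bounds $H_0$ by the right-hand side of (3). Under both dynamics, the simulator's output is the same function of $(U,O_{>0})$ and has the correct law. Data processing concludes the proof. ■

**Proof of Corollary 4.** Group the steps into blocks of length $T$, starting from the end. The earliest block may be shorter. Treat each block as one input with a constant summary. By adaptive composition, its Rényi cost of order $\alpha$ is at most $\alpha cT$.

The simulator reads blocks until it finds one whose composed map is constant, or until it reaches the initialization. In either case $X_k$ is determined. The block of age $b$ is read with probability at most $2^{-b}$. Theorem 3 gives the bound $2cT\sum_{b\ge0}(b+2)^22^{-b}=44\,cT$. ■

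## Appendix B. Omitted proofs of Section 4

Let $\nu_u$ be the law of $u+\xi$. Fix $\omega\in(0,1/2]$ with $\mathbb E|\xi|^\omega<\infty$.

**Lemma 10** *Let $z(y):=y\,\mathbb 1\{|y|>h\}$.*

*(a) We have $\mathrm{KL}(\nu_u\|\nu_0)\le Cu^2$, and $D_\alpha(\nu_u(\cdot|z)\|\nu_0(\cdot|z))\le C\alpha u^2$ for all $\alpha>1$.*

*(b) If $h\ge C(1+|u|)$, then $\mathrm{KL}(z_*\nu_u\|z_*\nu_0)\le Cu^2h^{-\omega}$.*

**Proof** (a) If $z\ne0$, the two conditional laws are the same point mass. It remains to compare $\nu_u$ and $\nu_0$ conditioned on an interval, which may be $\mathbb R$.

Let $X$ be their log-likelihood ratio, and let $\psi(\theta):=\log\mathbb E_0e^{\theta X}$. Then $\psi(0)=\psi(1)=0$, and $\psi''(\theta)$ is the variance of $X$ under the tilted law. In the Gaussian case, $X$ is affine with slope $u$, and a truncated unit-variance Gaussian has variance at most 1. In the other case, $X$ ranges over an interval of length at most $C|u|$. Thus $\psi''\le Cu^2$. It follows that $\mathrm{KL}=\psi'(1)\le Cu^2$ and $\psi(\alpha)\le C\alpha(\alpha-1)u^2$.

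(b) Let $r:=\mathrm d\nu_u/\mathrm d\nu_0$ and $E:=\{|y|>h\}$. On $E$, we have $|\log r|\le2|u||y|$ in the Gaussian case and $|\log r|\le C|u|$ otherwise. Hence
$$\int_E|\log r|^p\,\mathrm d(\nu_0+\nu_u)\le C|u|^ph^{-\omega},\qquad p=1,2.$$
Write the divergence with the integrand $r\log r-r+1$, which is bounded by both $(1+r)\log^2r$ and $(r-1)^2$. By the first bound, $E$ contributes at most $Cu^2h^{-\omega}$. By the second, the atom at zero contributes at most $2(\nu_u(E)-\nu_0(E))^2$. This is at most $Cu^2h^{-\omega}$, because $|r-1|\le(1+r)|\log r|$. ■

**Proof of Proposition 5.** Apply Theorem 3. At ages $t<T$, we have $\lambda_j^i=0$ and $\kappa_j^i\le C(u_j^i)^2$, whether or not $\xi_k$ is rescaled.

Let $t\ge T$. If the constant in $T$ is large enough, Lemma 10(b) applies with $h=h_t$. Since $u_j^i$ is $\mathcal F_{j-1}$-measurable, (5) bounds the corresponding term of (3) by
$$C\Big(e^{-c_1\omega t/\tau}+(t+2)^2R^{C_1}e^{-c_2t/\tau}\Big)\mathbb E(u_j^i)^2\le R^{C'}e^{-2c't/\tau}\,\mathbb E(u_j^i)^2.$$
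Here we used $\tau\le R$, and $C',c'$ do not depend on $T$. Taking the constant in $T$ large ensures that $R^{C'}e^{-c't/\tau}\le1$ and $e^{-c't/\tau}\le2^{-t/T}$. Summing over $i$ and $j$ gives (1). ■

## Appendix C. Omitted proofs of Section 5

### C.1. Proof of Theorem 6

By rescaling, assume that $\sigma=1$. Write $\xi_k=\xi'+\xi''$, where $\xi'$ and $\xi''$ are i.i.d. rescaled copies of the noise. The inputs are $Y_j=y_j$ for $j<k$, and $Y_k=u_k+\xi'$. The variable $\xi''$ is left out of $\mathcal F_k$ and supplies the randomness of $K$.

We build the simulator for one coordinate, and use independent copies of it for the others. Within this subsection, $i$ is a time index.

**Step 1: the last update.** Let $x:=Y_k+\xi''$ be the last noisy gradient. Set $\bar\beta_1:=1-\beta_1$ and $\bar\beta_2:=1-\beta_2$, so that $\bar\beta_1\ge\bar\beta_2\ge1/\tau$. Jensen's inequality and $\beta_1\le\beta_2$ give $m_i^2\le(\bar\beta_1/\bar\beta_2)v_i$, and so
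$$|m_i|\le\sqrt\tau\sqrt{v_i}.\tag{11}$$
Define $a:=\beta_1m_{k-1}$, $b:=\sqrt{\beta_2v_{k-1}}$ and $r:=(b^2+\bar\beta_2x^2)^{1/2}$. Then $|a|\le\sqrt\tau\,b$, and
$$w_k=W_Y(x):=(1-\gamma_k)w_{k-1}-\eta_k\Psi(x),\qquad\Psi(x):=\frac{a+\bar\beta_1x}{r+\varepsilon_k}.$$
Differentiating gives
$$\Psi'(x)=\frac{q(x)}{r(r+\varepsilon_k)^2},\qquad q(x):=\bar\beta_1b^2+\bar\beta_1\varepsilon_kr-a\bar\beta_2x.\tag{12}$$
On each open half-line,
$$\frac{q(x)}{|x|}=\frac{\bar\beta_1b^2}{|x|}+\bar\beta_1\varepsilon_k\sqrt{\frac{b^2}{x^2}+\bar\beta_2}\mp a\bar\beta_2.\tag{13}$$
If $b>0$, this decreases in $|x|$ at rate at least $\bar\beta_1b^2/x^2$. If $b=0$, it is a positive constant. Hence $W_Y$ has finitely many critical points, and $K(Y;\cdot)$ has a density $f_Y$.

As a function of $(b,x)$, $r$ has gradient at most 1 and Hessian at most $1/r$. Together with (11), this bounds every second derivative of $\Psi$ in $(a,b,x)$ by $C\sqrt\tau/r^2$. For $0<\delta\le1$ and $|x|\ge\delta/2$, we have $r^2\ge(1+b)\delta^2/(8\tau)$. These second derivatives are then at most
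$$\frac{R^C\delta^{-2}}{1+b}.\tag{14}$$

**Step 2: what is read.** Let $C_*$ be a large constant, fixed in Step 4. Use the summaries (4) with $h_t=e^{t/(2C_*\tau)}$. For $t=k-j\ge T$, set
$$M_j:=\max\Big\{h_t,\ 1+|Y_k|,\ \max_{j<i<k}|Y_i|\Big\}.$$
This is a function of the summaries, since any later input that they hide has magnitude at most $h_t$.

At *level* $p\in\{0,1,\dots\}$, we read an input $Y_j$ of age $t\ge T$ unless
$$e^{t/\tau}\ge(2^pRM_j)^{C_*}.\tag{15}$$
Call an input *unknown* if it is neither read nor given by its summary. Let $\mathcal C_p(Y)$ be the set of sequences obtained from $Y$ by letting each unknown input range over its interval $[-h_t,h_t]$. These sets are convex, and are determined by the observations at level $p$. They decrease with $p$, and equal $\{Y\}$ for large $p$.

**Lemma 11** *If $C_*$ is large enough, then $f^{(p)}:=\inf_{Y'\in\mathcal C_p(Y)}f_{Y'}$ satisfies $\int f^{(p)}\ge1-2^{-p-1}$ for all $Y$ and $p$.*

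Steps 3 to 5 prove this lemma. Fix $Y$ and $p$, and put
$$N:=2^pR(1+|Y_k|),\qquad B:=N^{C_0},\qquad\delta:=N^{-C_2}.$$
The constants are chosen in the order $C_0,C_2,C_*$, and none depends on $T$. For $Y'\in\mathcal C_p(Y)$, define the normalized map
$$\Gamma_{Y'}:=\frac{1+b(Y)}{\eta_k}\,W_{Y'}.$$
This normalization matters because a large old input can make $b$ arbitrarily large.

**Step 3: the last update is rarely flat.** Choose $C_0$ so that $|x|>B$ has probability at most $1/(2N)$. Consider the set
$$E:=\{x:0<|x|\le B,\ |q(x)|\le\delta(1+b)^2|x|\}.$$

- If $b\le R^{-4}$, then (13) gives $q(x)/|x|\ge R^{-5/2}-R^{-7/2}$. So $E$ is empty when $C_2$ is large.
- If $b>R^{-4}$, the monotonicity of (13) bounds the length of $E$ by $4\delta(1+b)^2B^2/(\bar\beta_1b^2)\le N^C\delta$.

For $\delta\le|x|\le B$ outside $E$, we have $r+\varepsilon_k\le(1+b)(B+R)$. Then (12) gives $|\Gamma_Y'(x)|\ge\delta^2/(B+R)^3\ge\delta^3$.

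The density $\varphi$ of $x$ is bounded. Thus, for large $C_2$, the set
$$\mathcal X:=\{x:\delta\le|x|\le B,\ |\Gamma_Y'(x)|\ge\delta^3\}$$
has probability at least $1-1/N$. By (14), we also have $|\Gamma_Y''|\le\delta^{-3}$ on $\{|x|\ge\delta/2\}$.

**Step 4: unknown inputs have little effect.** Let $Y_j$ be unknown, of age $t$, and let $j\le i\le k$. Both $m_i$ and $\sqrt{v_i}$ are Lipschitz in $Y_j$ with constant $e^{-(i-j)/(2\tau)}$. By (11), almost everywhere,
$$\left|\frac{\partial}{\partial Y_j}\frac{m_i}{\sqrt{v_i}+\varepsilon_i}\right|\le\frac{(1+\sqrt\tau)\,e^{-(i-j)/(2\tau)}}{\sqrt{v_i}+\varepsilon_i}.$$
Throughout $\mathcal C_p(Y)$, the inputs between times $j$ and $k-1$ are bounded by $M_j$. Hence $b^2\le v_i+M_j^2$, and so
$$1+b\le3RM_j(\sqrt{v_i}+\varepsilon_i).$$
Weight decay multiplies the $i$-th update by at most $e^{-(k-i)/\tau}$. Summing over $i$ yields
$$\left|\frac{\partial W_{Y'}(x)}{\partial Y'_j}\right|\le\frac{\eta_kR^CM_j(t+1)\,e^{-t/(2\tau)}}{1+b(Y')}.\tag{16}$$
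The quantities $a$ and $b$ are $e^{-t/(2\tau)}$-Lipschitz in $Y_j$. By (14), the derivative $W_{Y'}'(x)$ therefore satisfies (16) on $\{|x|\ge\delta/2\}$, with an extra factor $\delta^{-2}$.

Each unknown input moves by at most $2M_j$ within $\mathcal C_p(Y)$. Since $2^pRM_j\ge N$, condition (15) gives
$$\sum_{j\text{ unknown}}M_j^2(t+1)e^{-t/(2\tau)}\le N^{2-C_*/4}\sum_{t\ge0}(t+1)e^{-t/(4\tau)}\le C\tau^2N^{2-C_*/4}.$$
For large $C_*$, this first shows that $|b(Y')-b(Y)|\le1/2$. Changing the unknown inputs one at a time and integrating (16) then gives
$$|\Gamma_{Y'}-\Gamma_Y|+|\Gamma_{Y'}'-\Gamma_Y'|\le\delta^{11}\qquad\text{on }\{|x|\ge\delta/2\}.\tag{17}$$

**Step 5: a common lower bound.** Let $x\in\mathcal X$ and $J_x:=[x-\delta^7,x+\delta^7]$. By Step 3 and (17), on $J_x$ both $\Gamma_Y'$ and $\Gamma_{Y'}'$ lie within a factor $1\pm2\delta$ of $\Gamma_Y'(x)$. Since $\delta^7\cdot\delta^3/2>\delta^{11}$, there is a point $x'\in J_x$ with $W_{Y'}(x')=W_Y(x)$.

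On $J_x$ we have $|(\log\varphi)'|\le CB$, so $\varphi(x')\ge(1-\delta)\varphi(x)$. Moreover, distinct points of $\mathcal X$ with the same image have disjoint intervals $J_x$. Otherwise $W_Y$ would be strictly monotone on the union of the two intervals.

The change-of-variables formula now gives
$$f_{Y'}(w)\ge(1-3\delta)\sum_{x\in\mathcal X:\,W_Y(x)=w}\frac{\varphi(x)}{|W_Y'(x)|}.$$
The right-hand side does not depend on $Y'$. Its integral is at least $(1-3\delta)(1-1/N)\ge1-2/N\ge1-2^{-p-1}$. This proves Lemma 11.

**Step 6: exact simulation.** We use the decomposition into nested lower bounds of Kalikow (1990) and Comets et al. (2002). Draw $U$ uniformly in $[0,1]$, and let $I$ be the least $p$ with $U\le1-2^{-p-1}$. Read at level $I$. This determines $f^{(0)},\dots,f^{(I)}$.

By Lemma 11, the least $p$ with $U\le\int f^{(p)}$ is at most $I$. Return a sample from the density proportional to $f^{(p)}-f^{(p-1)}$, where $f^{(-1)}:=0$. The returned value has density $\sum_p(f^{(p)}-f^{(p-1)})=f_Y$, so the simulator is exact.

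If $Y_j$ is read, then $2^IRM_j>h_t^2$. This implies
$$2^IR\Big(1+\max_{i>j}|Y_i|\Big)>h_t.$$
We have $\mathbb E2^{\omega I}\le C$ and $\mathbb E[|Y_i|^\omega|\mathcal F_{j-1}]\le CR^\omega$ for $i>j$. By Markov's inequality, the conditional probability of reading $Y_j$ is at most $CR^{2\omega}(t+1)h_t^{-\omega}$. This implies (5), and Proposition 5 gives (1). Finally, $\sum_{t\ge0}2^{-t/T}\le2T$, and Theorem 1 gives (7). ■

### C.2. Proofs for rounded outputs

**Proof of Theorem 7.** Use the summaries (4) with $h_t=e^{t/\tau}$, and take $V$ as the seed. For each group, read its inputs backwards until the rounded output is the same for all sequences compatible with the observations. This simulator is exact.

Suppose that all the inputs of age less than $t$ are known. Any compatible sequence differs from the true one by at most $2h_{t'}$ per entry at each age $t'\ge t$. On the event in the statement, it therefore changes each entry of $F/\Delta$ by at most $Re^{-t/\tau}$.

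The seed $V$ is independent of the run. A union bound over the group shows that the conditional probability of reading at age $t$ is at most $(R+2R^2)e^{-t/\tau}$. Proposition 5 applies. ■

**Proof of Corollary 8.** Take $\tau=8\tau_0$, and change the inputs as in Theorem 7.

For (9), an input of age $t'$ has Lipschitz effect at most $C\eta\Lambda\sigma(t'+1)e^{-t'/\tau_0}$ on $w_k$. The total change is at most $C\eta\Lambda\sigma\tau^2e^{-t/\tau}$, as required.

For (8), normalize $\sigma=1$ and consider the argument of the sign at a time of age less than $t/2$. It moves by at most
$$C\sum_{t'\ge t}e^{t'/\tau}e^{-t'/(2\tau_0)}\le C\tau e^{-3t/\tau}.$$
Given the past, this argument has a density bounded by $C\tau$. Hence, except with conditional probability at most $Ct\tau^2e^{-3t/\tau}\le C\tau^3e^{-t/\tau}$, none of these signs can change. The older signs change $w_k$ by at most $2\eta\tau_0e^{-4t/\tau}$. Theorem 7 applies with $R=C\tau^3(1+\eta/\Delta)+L/\sigma$. ■

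### C.3. Proof of Proposition 9

Here all constants are absolute. Let $z$ be uniform on $\{\pm1\}^d$ with $d\le n$, and let $\chi:=\mathrm{sign}(\sum_iz_i)$, taken entrywise. A gradient $-\kappa\chi$ is obtained by clipping at level $\kappa$ each entry of the full-batch gradient of the loss $-n\kappa\langle w,z\rangle$.

The entries of the entrywise product $\chi\odot z_1$ are i.i.d. signs. By Khintchine's inequality, their mean $\mu$ lies in $[(2n)^{-1/2},n^{-1/2}]$.

Let $\mathbf X$ be independent of $S$, with i.i.d. entries $X$ that satisfy
$$c\le\mathbb EX\le\tfrac12,\qquad\mathbb EX^2=\tfrac12\mathbb EX.\tag{18}$$
We claim that
$$\mathbb E\sin\frac{\langle\chi\odot\mathbf X,z_1\rangle}{\sqrt d}=\mathrm{Im}\Big(\mathbb E\cos\frac X{\sqrt d}+\mathrm i\mu\,\mathbb E\sin\frac X{\sqrt d}\Big)^d\ge c\sqrt{\frac dn}.\tag{19}$$
Indeed, the mean cosine is at least $1-1/(8d)$. Since $|\sin y-y|\le y^2/2$, the mean sine lies between $\frac34$ and $\frac54$ times $\mathbb EX/\sqrt d$. The $d$-th power thus has modulus at least $7/8$ and argument in $[c\sqrt{d/n},1]$.

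**(a)** Take $d=\min\{n,\lfloor L^2/(\sigma^2\gamma)\rfloor\}$ and $g_j=-\sigma\sqrt\gamma\,\chi$, and normalize $\sigma=1$. By symmetry, $w_k=\chi\odot\mathbf V$, where $\mathbf V$ is independent of $S$. Its entries are i.i.d. copies of
$$V=\sum_ja_jy_j,\qquad a_j:=\eta\sum_{i=j}^k\frac{b_{ij}}{\sqrt{v_i}+\varepsilon},\qquad b_{ij}:=(1-\beta_1)(1-\gamma)^{k-i}\beta_1^{i-j},$$
where the $y_j$ are i.i.d. $\mathcal N(\sqrt\gamma,1)$. Note that $\sum_ib_{ij}\le1$, and that $\sum_{i,j}b_{ij}$ is at most $1/\gamma$ and tends to $1/\gamma$ as $k\to\infty$.

Let $m:=\lceil8/(1-\beta_2)\rceil$. The terms with $i<m$ vanish in $L^2$ as $k\to\infty$, so we discard them. For $i\ge m$, the variable $v_i$ stochastically dominates $c/m$ times a chi-square variable with $m\ge16$ degrees of freedom. Hence $\mathbb Ev_i^{-2}\le C$, and the Cauchy–Schwarz inequality gives
$$\Big\|\frac{y_j^p}{\sqrt{v_i}+\varepsilon}\Big\|_{L^2}\le\frac C{1+\varepsilon},\qquad p=1,2.$$
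We also have $\mathbb Ev_i\le2$, so $\mathbb P(|y_j|\ge1,\,v_i\le20)\ge1/5$.

Given all the magnitudes $|y_j|$, the $a_j$ are fixed. The $y_j$ are then independent, with means $|y_j|\tanh(\sqrt\gamma|y_j|)$. These means lie between $c\sqrt\gamma\,\mathbb 1\{|y_j|\ge1\}$ and $\sqrt\gamma\,y_j^2$. For large $k$, it follows that
$$\mathbb EV\ge\frac{c\eta}{\sqrt\gamma(1+\varepsilon)},\qquad\mathbb EV^2\le\sum_j\|a_jy_j\|_{L^2}^2+\gamma\Big\|\sum_ja_jy_j^2\Big\|_{L^2}^2\le\frac{C\eta^2}{\gamma(1+\varepsilon)^2}.$$
Thus $X=\theta V$ satisfies (18) for $\theta:=\mathbb EV/(2\mathbb EV^2)$. The test loss $\ell(w,z)=-\sin(\theta\langle w,z\rangle/\sqrt d)$ has zero population risk, so (19) proves (a).

**(b)** Take $d=n$ and $g_j=-L\chi/\sqrt n$. A rational number in $(0,1)$ is not a root of any nonzero polynomial with coefficients in $\{0,\pm1\}$. Each coordinate of $w_k$ therefore determines all $k$ signs used to update it.

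Given $S$, these signs are i.i.d., with a fixed bias toward the corresponding entry of $-\chi$. A majority vote thus gives a function $\hat\chi$ with $\mathbb P(\hat\chi(w_k)=\chi)\to1$ as $k\to\infty$. Take $\ell(w,z)=-\sin(\langle\hat\chi(w),z\rangle/(2\sqrt n))$, and apply (19) with $X=1/2$. ■
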